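# A Short Proof of the Reflexivity Criterion for $L^1$-Approximation of Functions with Small Support

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $M$ be a closed subspace of $L^1(B,\nu)$, with $\nu$ finite and nonatomic. Benyamini, Kroó and Pinkus showed that zero is a best approximant from $M$ to all functions of sufficiently small support exactly when $M$ is reflexive. Equivalently, $M$ contains no copy of $\ell_1$, or its unit ball is uniformly integrable. We give a short, self-contained proof of their theorem, including the implications that remain true for infinite $\nu$. It uses neither the Dunford–Pettis theorem nor the theorems of Kadec and Pełczyński.

**Keywords** $L^1$-approximation · Small support · Reflexive subspaces · Uniform integrability

**Mathematics Subject Classification** 41A50 · 46B10 · 46E30

## 1 Introduction

If no element of a subspace $M\subset L^1$ has more than half of its mass on a small set, then functions supported on small sets are best approximated from $M$ by zero. The main structural result of Benyamini, Kroó, Pinkus [3, Theorem 8] says that, for a finite nonatomic measure, the closed subspaces with this property are the reflexive ones. Their proof rests on three quoted theorems about $L^1$, followed by a construction with convex combinations.

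The proof given here needs none of these. It rests on the observation that one half is also the threshold in an elementary reflexivity test coming from Riesz's lemma. A single application of that test replaces both the weak compactness theory and the construction.

In Sect. 2, we state and prove the theorem. In Sect. 3, we give the sources of the ideas and compare the argument with earlier proofs.

## 2 Reflexivity and $\alpha^*(M)$

Let $\nu$ be a positive measure on a $\sigma$-field of subsets of $B$, and let $M$ be a linear subspace of the real space $L^1=L^1(B,\nu)$. All subsets of $B$ below are measurable, and $B(Y)$ denotes the closed unit ball of a normed space $Y$. As in [3], $\alpha^*(M)$ is the supremum of those $\alpha\ge0$ for which

$$\int_N|m|\,d\nu\le\frac12\|m\|_1\qquad\text{whenever } m\in M \text{ and } \nu(N)\le\alpha. \tag{1}$$

If $f\in L^1$ vanishes off $N$, then

$$\|f-m\|_1-\|f\|_1\ge\|m\|_1-2\int_N|m|\,d\nu,$$

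with equality for $f=m\chi_N$. So (1) holds precisely when zero is a best approximant from $M$ to every $f$ that vanishes off a set of measure at most $\alpha$.

A set $K\subset L^1$ is *uniformly integrable* if $\sup_{f\in K}\int_A|f|\,d\nu\to0$ as $\nu(A)\to0$.

**Theorem 1** (Benyamini, Kroó, Pinkus) *Assume that $\nu$ is nonatomic and $M$ is closed. For the statements*

(i) *$M$ is reflexive,*

(ii) *no subspace of $M$ is isomorphic to $\ell_1$,*

(iii) *$B(M)$ is uniformly integrable,*

(iv) *$\alpha^*(M)>0$,*

*we have* (i) $\Leftrightarrow$ (ii) $\Rightarrow$ (iii) $\Rightarrow$ (iv). *If $\nu(B)<\infty$, then also* (iv) $\Rightarrow$ (i), *so the four statements are equivalent.*

The proof follows one number. For $0\le w\in L^1$, set

$$e(w):=\sup_{m\in B(M)}\int_B(|m|-w)_+\,d\nu,\qquad \eta(M):=\inf_{0\le w\in L^1}e(w).$$

Thus $0\le\eta(M)\le1$. Since $|m|\le w+(|m|-w)_+$, every $m\in B(M)$ and every set $A$ satisfy

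$$\int_A|m|\,d\nu\le\int_Aw\,d\nu+e(w). \tag{2}$$

We need three lemmas. In the first two, $\nu$ is arbitrary.

**Lemma 2** *If $M$ is closed and $\eta(M)>0$, then $M$ has a subspace isomorphic to $\ell_1$.*

*Proof* Write $\eta(M)=7\varepsilon$, and fix $w$ with $e(w)<8\varepsilon$. For $n=1,2,\dots$ in turn, put

$$w_n:=\frac{2^n}{\varepsilon}\Big(w+\sum_{k<n}|m_k|\Big),$$

and use $e(w_n)\ge7\varepsilon$ to choose $m_n\in B(M)$ with $\int_B(|m_n|-w_n)_+\,d\nu>6\varepsilon$. The set $A_n:=\{|m_n|>w_n\}$ satisfies $\int_{A_n}w_n\,d\nu\le1$. Hence

$$\int_{A_n}|m_n|\,d\nu>6\varepsilon,\qquad\int_{A_n}\Big(w+\sum_{k<n}|m_k|\Big)d\nu\le\frac{\varepsilon}{2^n}. \tag{3}$$

Let $U:=\bigcup_nA_n$, and consider its disjoint subsets $D_n:=A_n\setminus\bigcup_{j>n}A_j$. By (3), the integrals of $w$ over $U$ and of $|m_n|$ over $\bigcup_{j>n}A_j$ are each at most $\varepsilon$. Therefore (3) and (2) give

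$$\int_{D_n}|m_n|\,d\nu\ge5\varepsilon,\qquad\int_U|m_n|\,d\nu\le9\varepsilon,$$

and so $\int_{U\setminus D_n}|m_n|\,d\nu\le4\varepsilon$. For every finite sequence of scalars $(a_n)$, it follows that

$$\sum|a_n|\ge\Big\|\sum a_nm_n\Big\|_1\ge\Big\|\sum a_nm_n\chi_{D_n}\Big\|_1-\Big\|\sum a_nm_n\chi_{U\setminus D_n}\Big\|_1\ge\varepsilon\sum|a_n|.$$

Thus the closed span of the $m_n$ is isomorphic to $\ell_1$. □

The next lemma uses Goldstine's theorem ($B(Y)$ is weak\* dense in $B(Y^{**})$) and Riesz's lemma (if $Y$ is a proper closed subspace of a normed space $Z$, then $\sup_{z\in B(Z)}\operatorname{dist}(z,Y)=1$).

**Lemma 3** *If $M$ is closed and $\eta(M)<1/2$, then $M$ is reflexive.*

*Proof* Write $X=L^1$, and fix $w$ with $\theta:=e(w)<1/2$. The set

$$W:=\{\sqrt w\,h:\ \|h\|_2^2\le\|w\|_1\}$$

is weakly compact in $X$, being the image of a ball of the Hilbert space $L^2$ under a bounded operator. It contains every $g$ with $|g|\le w$. In particular, it contains the truncation $\operatorname{sgn}(m)\min(|m|,w)$ of each $m\in B(M)$, and this truncation is within $\theta$ of $m$. Hence

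$$B(M)\subset W+\theta B(X^{**}).$$

By the Banach–Alaoglu theorem, the right-hand side is a sum of two weak\* compact subsets of $X^{**}$, so it is weak\* closed.

Regard $M^{**}$ as a subspace of $X^{**}$ by means of the second adjoint of the inclusion, which is a weak\* continuous isometry. Let $z\in B(M^{**})$. By Goldstine's theorem, $z$ lies in the weak\* closure of $B(M)$, so $\|z-g\|\le\theta$ for some $g\in W$.

If $\varphi\in B(X^*)$ vanishes on $M$, then $z(\varphi)=0$, whence $|\varphi(g)|\le\theta$. By the Hahn–Banach theorem, $\operatorname{dist}(g,M)\le\theta$. Therefore

$$\operatorname{dist}(z,M)\le2\theta<1\qquad\text{for all } z\in B(M^{**}),$$

and Riesz's lemma gives $M=M^{**}$. □

**Lemma 4** *If $\nu$ is finite and nonatomic and $\alpha^*(M)>0$, then $\eta(M)<1/2$.*

*Proof* Take $\alpha>0$ satisfying (1), and partition $B$ into $k\ge2$ sets $E_1,\dots,E_k$ of measure at most $\alpha/2$. Given $m\in B(M)$, let $N:=\{|m|>2/\alpha\}$. Then $\nu(N)\le\alpha/2$, so (1) applies to each $N\cup E_j$. These $k$ sets cover each point of $N$ exactly $k$ times and every other point once. Adding the $k$ inequalities gives

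$$\|m\|_1+(k-1)\int_N|m|\,d\nu\le\frac k2\|m\|_1.$$

For the integrable constant function $w=2/\alpha$, we conclude that

$$e(w)\le\frac{k-2}{2k-2}<\frac12.$$

□

*Proof of Theorem 1* Closed subspaces of reflexive spaces are reflexive and $\ell_1$ is not, so (i) implies (ii).

If (ii) holds, then $\eta(M)=0$ by Lemma 2, and (i) follows from Lemma 3. So does (iii): in (2), first choose $w$ to make $e(w)$ small, and then use the absolute continuity of the integral of $w$.

If (iii) holds, there is an $\alpha>0$ such that $\int_N|m|\,d\nu\le1/2$ whenever $m\in B(M)$ and $\nu(N)\le\alpha$. By homogeneity this is (1), so (iv) holds.

Finally, when $\nu$ is finite, (iv) implies (i) by Lemmas 4 and 3. □

**Remark** Theorem 1 remains true when $\nu$ has atoms. Nonatomicity was used only to choose the partition in Lemma 4. For any finite $\nu$, the set $B$ is a disjoint union of finitely many atoms and finitely many sets $E_j$ of measure at most $\alpha/2$; see Dunford, Schwartz [6, Lemma IV.9.7]. Let $M_0$ consist of the elements of $M$ that vanish on these atoms. The computation in Lemma 4 gives $\eta(M_0)<1/2$, so $M_0$ is reflexive. Since $M_0$ has finite codimension in $M$, the space $M$ is reflexive too.

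**Remark** Finiteness cannot be dropped from the last assertion of the theorem. As noted in [3], the closed span of the functions $\chi_{[n,n+1]}$ in $L^1(\mathbb R)$ satisfies (iii) and (iv), but is isometric to $\ell_1$.

## 3 Sources and Earlier Proofs

The equivalence of (i) and (ii) is due to Kadec, Pełczyński [9]. For finite $\nu$, the equivalence of (i) and (iii) comes from the Dunford–Pettis theorem. Condition (iv) was added in [3].

The ingredients of Lemmas 2 and 3 are classical.

- The number $\eta(M)$ is a form of the De Blasi measure of weak noncompactness of $B(M)$. Explicit formulas for that measure in $L^1$ are in Appell, De Pascale [2] and Kačena, Kalenda, Spurný [8, Sect. 7].
- Lemma 2 is a gliding hump argument in the manner of [9]. Working close to an extremal value is also the idea behind the subsequence splitting lemma.
- Lemma 3 is a quantitative case of Grothendieck's criterion for weak compactness; see Diestel [5, Chap. XIII]. The factor $2$ that relates the distances to $M$ and to $X$ is known, and is used, for example, in González, Saksman, Tylli [7, Proposition 1.4].

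What we have not seen elsewhere is the link supplied by Lemma 4, which puts the subspaces satisfying (iv), for finite nonatomic $\nu$, strictly below the threshold of Lemma 3. As a result, the lemma already needed for (ii) $\Rightarrow$ (i) also gives (iv) $\Rightarrow$ (i), at the cost of adding $k$ inequalities.

The other routes known to us require more.

- The proof in [3] quotes the Dunford–Pettis criterion, the splitting lemma, and the equivalence (i) $\Leftrightarrow$ (ii) itself. It then uses Mazur's theorem to cancel the weakly convergent parts of a split sequence.
- The textbook route, for finite $\nu$, constructs an almost disjoint normalized sequence in a nonreflexive subspace; see [5, Chap. VII], and Albiac, Kalton [1, Sect. 5.2] for the tools. It also passes through the Dunford–Pettis theorem and the extraction and splitting of subsequences. See Pfitzner [11, Proposition 7] for a related criterion in $L$-embedded spaces, and Caldera, González [4] for a recent treatment in $L^p$.
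- For probability measures, (iv) $\Rightarrow$ (i) can be deduced from Lajara, Pallarés, Troyanski [10, Corollary 2]. This requires estimating the modulus of convexity of an Orlicz norm. Their converse uses the Dunford–Pettis theorem, and condition (ii) needs a separate argument.

Those methods yield facts beyond Theorem 1, such as almost disjoint sequences and superreflexivity, which our proof does not give. For Theorem 1 itself, the argument in Sect. 2 quotes no structural theorem about $L^1$, extracts no subsequences, and needs no reduction to separable subspaces or $\sigma$-finite measures.
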